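# FORWARD-BACKWARD SPLITTING WITH A CLOSED-VALUED VISCOSITY TERM FOR SPLIT EQUILIBRIUM, VARIATIONAL INCLUSION, AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uzor, Alakoya and Mewomo proved strong convergence of a viscosity method to a common solution, assumed to exist, of a monotone split equilibrium problem, a variational inclusion with an inverse strongly monotone forward operator, and a fixed point problem for demicontractive mappings satisfying demiclosedness and endpoint conditions. Their limit is selected by a single-valued contraction. We add a multivalued viscosity term $W$ whose values are only assumed to be nonempty and closed, and which satisfies $d_H(Wx,Wy)\le(1-\alpha(\|x-y\|))\|x-y\|$ for a known nondecreasing function $\alpha$ with values in $(0,\frac12]$. If $\int_0^1\tau\,\alpha(\tau)^{-2}d\tau<\infty$, an inertial forward-backward method with a backtracking anchor converges strongly in Hilbert spaces to a solution of the resulting multivalued variational inequality over the common solution set. The earlier theorem is the case $W=\{0\}$. The integral condition is exact for closed-valued mappings: whenever it fails, some such $W$ on the Euclidean plane, with unbounded values, has no fixed point. After truncation of the metric, this example answers Reich's question on multivalued contractions in the negative.

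**Keywords.** Forward-backward splitting method; Inertial technique; Multivalued contraction; Reich's problem; Split equilibrium problem; Viscosity method.

**2020 Mathematics Subject Classification.** 47H04, 47H10, 47J25, 90C25.

## 1. INTRODUCTION

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space. The equilibrium problem [1] for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
$$EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.$$
Given bifunctions $F_1,F_2$ on sets $C_1\subset H_1$, $C_2\subset H_2$ and a bounded linear operator $G:H_1\to H_2$, the split equilibrium problem [2] has the solution set
$$SEP(F_1,F_2)=\{x\in EP(F_1):Gx\in EP(F_2)\}.$$
We combine it with a variational inclusion $0\in(Q+V)x$ and with the fixed point problems $x\in S_ix$ of finitely many multivalued mappings. The common solution set is
$$\Upsilon=SEP(F_1,F_2)\cap(Q+V)^{-1}(0)\cap\bigcap_{i=1}^mFix(S_i).$$

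Strong convergence to a point of such a set is usually obtained from an anchor (Halpern [3]) or a viscosity term (Moudafi [4], Marino and Xu [5]). In 2023, Uzor, Alakoya and Mewomo [6] studied the scheme
$$\begin{cases}
l_n=x_n+\nu_n(x_n-x_{n-1}),\\
g_n=T_{r_n}^{F_1}\big(l_n+\gamma_nG^*(T_{s_n}^{F_2}-I)Gl_n\big),\\
t_n=\beta_{n,0}g_n+\sum_{i=1}^m\beta_{n,i}h_{n,i},\quad h_{n,i}\in S_ig_n,\\
z_n=(I+\lambda_nQ)^{-1}(I-\lambda_nV)t_n,\\
x_{n+1}=\psi_n\eta f(l_n)+(I-\psi_nD)z_n.
\end{cases}\tag{1.1}$$
Here $\gamma_n$ is a self-adaptive step size of the type used in [7], $D$ is strongly positive with coefficient $\bar\eta$, $f$ is a $\rho$-contraction, and $\mu:=\bar\eta-\eta\rho>0$. Their Theorem 4.1 states that $\{x_n\}$ converges strongly to the unique fixed point of $P_\Upsilon(I-D+\eta f)$.

The constraints in (1.1) are multivalued, but the mapping that selects the limit is single-valued. The same is true of Suzuki's extension of the viscosity method to Meir–Keeler contractions [8] and of the recent schemes in [9, 10, 11]. Penalty methods such as [12] admit a multivalued selection operator, provided that it is maximal monotone.

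In this paper, we add a multivalued mapping $W$ and consider the problem of finding
$$x^*\in\Upsilon,\ w^*\in Wx^*\quad\text{such that}\quad\langle(D-\eta f)x^*-\mu w^*,\,q-x^*\rangle\ge0\quad\forall q\in\Upsilon.\tag{1.2}$$
Equivalently, $x^*\in P_\Upsilon(I-D+\eta f+\mu W)x^*$. We call a nondecreasing function $\alpha:(0,\infty)\to(0,\frac12]$ a *gauge*. We call $W$ an *$\alpha$-contraction* if its values are nonempty and closed and
$$d_H(Wx,Wy)\le\big(1-\alpha(\|x-y\|)\big)\|x-y\|\qquad(x\ne y),\tag{1.3}$$
where $d_H$ is the Pompeiu–Hausdorff distance. This is the multivalued form of Rakotch's condition [13]. The operator in (1.2) need not be monotone, and its solution need not be unique.

Two difficulties arise. The first concerns the choice of a point of $Wl_n$. Even for a constant gauge, $W$ may have no continuous selection, and the usual rule of taking the point nearest to the previous choice can make the iteration diverge (Section 5).

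The second difficulty is existence. For $\Upsilon=H_1$, $D=I$, $f=0$, and $\mu=1$, problem (1.2) reads $x^*\in Wx^*$. Constant gauges are covered by Nadler [14] and Covitz and Nadler [15]. Reich [16] obtained fixed points in complete metric spaces for compact-valued mappings such that
$$d_H(Wx,Wy)\le k(d(x,y))\,d(x,y),\qquad k<1,\qquad\limsup_{u\downarrow\tau}k(u)<1\quad\forall\tau>0.\tag{1.4}$$
He asked in [17] whether closed bounded values suffice. Partial positive answers are due to Mizoguchi and Takahashi [18], who impose the last condition at $\tau=0$ as well, and to Jachymski [19] and Daffer, Kaneko and Li [20], who allow $1-k(\tau)$ to vanish like $\tau^a$ with $a<1$. These arguments produce an orbit with summable steps, for which the natural condition is $\int_0^1\alpha(\tau)^{-1}d\tau<\infty$.

We show that in Hilbert spaces the exact condition is the strictly weaker
$$\int_0^1\frac{\tau}{\alpha(\tau)^2}\,d\tau<\infty.\tag{1.5}$$
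Under Conditions B and C of Section 3, our results are as follows.

(i) If (1.5) holds and $\alpha$ is known, our algorithm converges strongly to a solution of (1.2). The values of $W$ need not be convex, compact, or bounded, and no projection onto $\Upsilon$ or error bound for $\Upsilon$ is used.

(ii) For $W=\{0\}$ the algorithm reduces to (1.1). We recover [6, Theorem 4.1] without upper semicontinuity of $F_2$ and with weaker conditions on the control sequences.

(iii) For every gauge violating (1.5), there is an $\alpha$-contraction of $\mathbb R^2$, with unbounded values, that has no fixed point. Problem (1.2) can then have no solution.

(iv) The same example, in a truncated metric, answers Reich's question in the negative. We are not aware of an earlier counterexample.

Several ideas come from earlier work. The estimates in Lemma 4.1 are essentially those of [6], and the comparison with a constant anchor follows Suzuki [8]. We view (1.3) as a pursuit game, and the sideways escape in (iii) is inspired by Besicovitch's solution of the lion and man problem [21]. The proof that backtracking settles down is modelled on the finite injury method of computability theory [22].

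Section 2 collects preliminary facts. Section 3 presents the algorithm, and Section 4 proves its convergence and the necessity of (1.5). Section 5 gives examples, and Section 6 concludes the paper.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $d(x,A)=\inf_{a\in A}\|x-a\|$, and
$$d_H(A,A')=\max\Big\{\sup_{a\in A}d(a,A'),\ \sup_{a'\in A'}d(a',A)\Big\}\in[0,\infty].$$
The family of nonempty, closed, and bounded subsets of $C$ is denoted by $CB(C)$.

An operator $V$ is *$\sigma$-inverse strongly monotone* ($\sigma$-ism), where $\sigma>0$, if $\langle Vx-Vy,x-y\rangle\ge\sigma\|Vx-Vy\|^2$ for all $x,y$. A mapping $S:C\to CB(C)$ is *$\kappa$-demicontractive*, where $0\le\kappa<1$, if $Fix(S)\neq\emptyset$ and
$$d_H(Sx,Sq)^2\le\|x-q\|^2+\kappa\,d(x,Sx)^2\qquad\forall x\in C,\ q\in Fix(S).$$
We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$, $h_n\in Sx_n$, and $x_n-h_n\to0$ imply $x\in Sx$.

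We use the following standard facts; see [23]. If $Q$ is maximal monotone and $V$ is $\sigma$-ism on the whole space, then $Q+V$ is maximal monotone. Its zero set is therefore closed and convex, and its graph is sequentially weak-strong closed. A variational inequality with a Lipschitz continuous, strongly monotone operator over a nonempty, closed, and convex set has exactly one solution.

**Lemma 2.1.** [24] *Let $A_n\ge0$ satisfy $A_{n+1}\le(1-\sigma_n)A_n+\sigma_nB_n$ for all large $n$, where $\sigma_n\in[0,1]$, $\sum\sigma_n=\infty$, and $\limsup B_n\le0$. Then $A_n\to0$.*

**Assumption 2.1.** The bifunction $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

$(A_1)$ $F(x,x)=0$;

$(A_2)$ $F(x,y)+F(y,x)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

$(A_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2.** [25] *Under Assumption 2.1, for each $r>0$ and each $x$ there is exactly one point $z=T_r^Fx\in C$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and $Fix(T_r^F)=EP(F)$ is closed and convex.*

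**Lemma 2.3.** *Under Assumption 2.1, let $z_n=T_{r_n}^Fx_n\rightharpoonup z$ and $(z_n-x_n)/r_n\to0$. Then $z\in EP(F)$.*

*Proof.* We have $z\in C$. By $(A_2)$, $F(y,z_n)\le\langle y-z_n,z_n-x_n\rangle/r_n\to0$, so $(A_4)$ gives $F(y,z)\le0$ for all $y\in C$. For $y_t=ty+(1-t)z$ with $0<t\le1$, it follows that
$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,z)\le tF(y_t,y).$$
Now $(A_3)$ gives $F(z,y)\ge0$. □

## 3. THE ALGORITHM

We work under the following conditions.

**Condition B**

$(B_1)$ $C_1$ and $C_2$ are nonempty, closed, and convex subsets of real Hilbert spaces $H_1$ and $H_2$.

$(B_2)$ $G:H_1\to H_2$ is bounded and linear, $Q:H_1\to2^{H_1}$ is maximal monotone, and $V:H_1\to H_1$ is $\sigma$-ism.

$(B_3)$ $F_1$ and $F_2$ satisfy Assumption 2.1 on $C_1$ and $C_2$, respectively.

$(B_4)$ $D:H_1\to H_1$ is bounded and linear with $\langle Dx,x\rangle\ge\bar\eta\|x\|^2$, $f:H_1\to H_1$ is a contraction with constant $\rho\in[0,1)$, $\eta>0$, and $\mu:=\bar\eta-\eta\rho>0$.

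$(B_5)$ For $1\le i\le m$, $S_i:C_1\to CB(C_1)$ is $\kappa_i$-demicontractive, $I-S_i$ is demiclosed at zero, and $S_iq=\{q\}$ at every common fixed point $q$. We put $\kappa=\max_i\kappa_i$.

$(B_6)$ $\Upsilon\ne\emptyset$.

$(B_7)$ $W:H_1\to2^{H_1}$ is an $\alpha$-contraction for a gauge $\alpha$ satisfying (1.5).

**Condition C**

$(C_1)$ $\psi_n\in(0,1)$, $\psi_n\to0$, and $\sum\psi_n=\infty$.

$(C_2)$ $\nu>0$, $\varepsilon_n>0$, and $\varepsilon_n/\psi_n\to0$.

$(C_3)$ $r_n,s_n,\lambda_n>0$, $\phi_n\in(0,2)$, $\beta_{n,i}\in(0,1)$, and $\sum_{i=0}^m\beta_{n,i}=1$. The numbers
$$\theta_n=\min\Big\{r_n^2,\ \phi_n(2-\phi_n)\min\{1,s_n^2\},\ \lambda_n^2(2\sigma-\lambda_n),\ \min_{1\le i\le m}\beta_{n,i}(\beta_{n,0}-\kappa)\Big\}$$
are positive for large $n$, and $\psi_n/\theta_n\to0$.

$(C_4)$ The integers $1=N_1<N_2<\cdots$ satisfy $\Psi_k:=\sum_{n=N_k}^{N_{k+1}-1}\psi_n\to\infty$.

Such integers exist by $(C_1)$. We call $\{N_k,\dots,N_{k+1}-1\}$ the $k$th *block*. Note that $\theta_n\le1$, and that the conditions of [6] imply $\liminf\theta_n>0$.

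The algorithm uses a regularized gauge. For $0<\tau\le1$, put
$$\Lambda(\tau)=\int_{\tau/4}^1\frac{du}{\alpha(u)^2},\qquad\omega(\tau)=\frac18\sqrt{\frac{\tau}{\Lambda(\tau)}},\qquad J(\tau)=8\int_0^\tau\frac{u\,du}{\omega(u)^2}.$$
Set $\omega(0)=0$, and $\omega(\tau)=\omega(1)$ for $\tau>1$.

**Lemma 3.1.** *The function $\omega$ is continuous and nondecreasing, $\omega\le\frac18$, the quotient $\omega(\tau)/\sqrt\tau$ is positive and nondecreasing on $(0,1]$, and $J(1)<\infty$. Moreover, if $\tau>0$, $y\in Wp$, and*
$$\|p'-p\|\le(1+\omega(\tau))\tau,\tag{3.1}$$
*then there is $y'\in Wp'$ such that*
$$\|y'-y\|\le(1-3\omega(\tau))\tau.\tag{3.2}$$

*Proof.* The continuity and monotonicity statements hold because $\Lambda$ is continuous, nonincreasing, and at least $\Lambda(1)>0$. By Fubini's theorem and (1.5),
$$J(1)=512\int_0^1\Lambda(\tau)\,d\tau\le2048\int_0^1u\,\alpha(u)^{-2}du<\infty.$$
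Integrating only over $[\tau/4,\tau/2]$ gives $\Lambda(\tau)\ge\frac\tau4\alpha(\tau/2)^{-2}$. Hence $4\omega(\tau)\le\alpha(\tau/2)\le\frac12$ for $\tau\le1$, and then for all $\tau>0$.

If $\|p'-p\|\le\tau/2$, then $d(y,Wp')\le\tau/2$. Otherwise, (1.3) and (3.1) give $d(y,Wp')\le(1-4\omega(\tau))(1+\omega(\tau))\tau$. In both cases $d(y,Wp')<(1-3\omega(\tau))\tau$. □

Fix $\bar w\in H_1$ and numbers $\delta_j\in(0,1]$ such that
$$\delta_j^2+J(\delta_j)\le4^{-j}\qquad(j\ge1).\tag{3.3}$$

A *record* is a tuple $R=(w,p,y,j,c,\tau)$ with $w,p,c\in H_1$, $y\in Wp$, an integer $j\ge0$, and $\tau>0$. In the algorithm, $w$ is the anchor used during a block and $p$ is the iterate produced by that block. We call $j$ the *stage*, $c$ the *center*, and
$$v(R)=y+\omega(\tau)(w-c)$$
the *target* of $R$. Records are created in two ways.

**Initial record at a point $p$.** Choose $y\in Wp$ with $\|y-\bar w\|\le d(\bar w,Wp)+1$, and take
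$$R=\big(\bar w,\,p,\,y,\,0,\,\bar w,\,\max\{\|y-\bar w\|,\delta_1\}\big).$$

**Successor of $R$ at a point $p'$ satisfying (3.1).** Put $w'=v(R)$ and choose $y'\in Wp'$ satisfying (3.2). The successor is $R'=(w',p',y',j',c',\tau')$, where:

(a) if $\|y'-w'\|\le\delta_{j+1}$, then $(j',c',\tau')=(j+1,w',\delta_{j+1})$;

(b) if $\|y'-w'\|>\delta_{j+1}$ and $j=0$, then $(j',c',\tau')=(0,w',\|y'-w'\|)$;

(c) if $\|y'-w'\|>\delta_{j+1}$ and $j\ge1$, then $j'=j$, $c'=c$, and $\tau'\in(0,\tau)$ is any solution of the scalar equation
$$\|y'-w'+\omega(\tau')(w'-c)\|=\tau'.\tag{3.4}$$

A *chain* is a finite or infinite list that starts with an initial record and in which every later record is a successor of the preceding one. The empty list is also a chain.

---

**Algorithm 3.1.** Inertial Forward-Backward Method with a Backtracking Anchor

**Step 0.** Choose $x_0,x_1\in H_1$. Start with the empty chain and $k=1$.

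**Step 1.** If the chain is empty, put $a_k=\bar w$. Otherwise, put $a_k=v(R)$, where $R$ is its last record.

**Step 2.** For $n=N_k,\dots,N_{k+1}-1$, choose $\nu_n\in[0,\nu]$ with $\nu_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and compute
$$\begin{cases}
l_n=x_n+\nu_n(x_n-x_{n-1}),\qquad b_n=(I-T_{s_n}^{F_2})Gl_n,\\
u_n=l_n-\gamma_nG^*b_n,\qquad g_n=T_{r_n}^{F_1}u_n,\\
t_n=\beta_{n,0}g_n+\sum_{i=1}^m\beta_{n,i}h_{n,i},\qquad h_{n,i}\in S_ig_n,\\
z_n=(I+\lambda_nQ)^{-1}(I-\lambda_nV)t_n,\\
x_{n+1}=\psi_n\big(\eta f(l_n)+\mu a_k\big)+(I-\psi_nD)z_n,
\end{cases}$$
where $\gamma_n=\phi_n\|b_n\|^2/\|G^*b_n\|^2$ if $b_n\ne0$, and $\gamma_n=0$ otherwise.

**Step 3.** Put $p'=x_{N_{k+1}}$.

- If the chain is empty, insert an initial record at $p'$.
- If its last record $R=(w,p,y,j,c,\tau)$ satisfies (3.1), append a successor of $R$ at $p'$.
- If its last record violates (3.1), delete that record.

Increase $k$ by one and go to Step 1.

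---

**Remark 3.1.** The mapping $W$ is used at most once per block, to find an approximate nearest point. If every block solved its constant-anchor problem exactly, the test (3.1) would always succeed. A failure reveals an inaccurate block, and the last record is then computed again. The correction $\omega(\tau)(w-c)$ in the target is what allows (1.5) in place of a summability condition.

We now check that the algorithm is well defined.

**Lemma 3.2.** *The step size $\gamma_n$ is well defined. Every record of a chain satisfies*
$$\|v(R)-w\|\le\tau,\tag{3.5}$$
*and equation (3.4) has a solution in $(0,\tau)$ whenever rule (c) applies.*

*Proof.* Let $q\in\Upsilon$. Since $I-T_{s_n}^{F_2}$ is firmly nonexpansive and vanishes at $Gq$,
$$\langle G^*b_n,l_n-q\rangle\ge\|b_n\|^2.\tag{3.6}$$
Thus $b_n\ne0$ implies $G^*b_n\ne0$.

For initial records and for those given by (a) or (b), we have $c=w$ and $v(R)=y$, so (3.5) holds. For those given by (c), it holds with equality by (3.4). Finally, (3.2) and (3.5) for $R$ give
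$$\|y'-w'+\omega(\tau)(w'-c)\|=\|y'-y+\omega(\tau)(w'-w)\|\le(1-2\omega(\tau))\tau.\tag{3.7}$$
Hence the left side of (3.4) is smaller than the right side at $\tau'=\tau$. It is larger at $\tau'=0$, so the intermediate value theorem applies. □

## 4. THE CONVERGENCE ANALYSIS

Conditions B and C are in force in Lemmas 4.1–4.5. We begin with Step 2.

**Lemma 4.1.** *The set $\Upsilon$ is closed and convex. Let $q\in\Upsilon$ and $E_n=\|l_n-q\|^2-\|z_n-q\|^2$. Then:*

(i) *$E_n\ge0$ for all large $n$;*

(ii) *if $E_n=O(\psi_n)$ and $z_n\rightharpoonup\hat x$ along a subsequence, then $\hat x\in\Upsilon$.*

*Proof.* By $(B_5)$, every common fixed point $q$ of the $S_i$ satisfies
$$\|h-q\|^2\le\|x-q\|^2+\kappa\|x-h\|^2\qquad(x\in C_1,\ h\in S_ix,\ 1\le i\le m).\tag{4.1}$$
Conversely, a point $q\in C_1$ satisfying (4.1) is a common fixed point, as the choice $x=q$ shows. These inequalities are affine in $q$, so $\bigcap_iFix(S_i)$ is closed and convex. By Section 2, so is $\Upsilon$.

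Let $n$ be so large that $\theta_n>0$. From (3.6), Lemma 2.2, and (4.1) together with the identity for the squared norm of a convex combination, we obtain
$$\begin{aligned}
\|u_n-q\|^2&\le\|l_n-q\|^2-\gamma_n(2-\phi_n)\|b_n\|^2,\\
\|g_n-q\|^2&\le\|u_n-q\|^2-\|u_n-g_n\|^2,\\
\|t_n-q\|^2&\le\|g_n-q\|^2-\sum_{i=1}^m\beta_{n,i}(\beta_{n,0}-\kappa)\|g_n-h_{n,i}\|^2.
\end{aligned}$$
Since $Q$ is monotone and $V$ is $\sigma$-ism,
$$\langle t_n-z_n,z_n-q\rangle\ge\lambda_n\langle Vt_n-Vq,z_n-q\rangle\ge-\frac{\lambda_n}{4\sigma}\|t_n-z_n\|^2,$$
which gives
$$\|z_n-q\|^2\le\|t_n-q\|^2-\Big(1-\frac{\lambda_n}{2\sigma}\Big)\|t_n-z_n\|^2.$$
The four subtracted terms are nonnegative, and their sum is at most $E_n$. This proves (i).

Along the subsequence in (ii), $e_n:=E_n/\theta_n\to0$ by $(C_3)$. We have $\phi_n\|b_n\|^2\le\|G\|^2\gamma_n\|b_n\|^2$ and $\|u_n-l_n\|^2=\gamma_n\phi_n\|b_n\|^2$. Therefore
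$$\|b_n\|^2\le\|G\|^2\min\{1,s_n^2\}e_n,\qquad\|u_n-l_n\|^2\le4e_n,\qquad\|u_n-g_n\|^2\le\min\{1,r_n^2\}e_n,$$
$$\|g_n-h_{n,i}\|^2\le e_n,\qquad\|t_n-z_n\|^2\le2\sigma\lambda_n^2e_n.$$
Since $\lambda_n<2\sigma$, the points $t_n,g_n,u_n,l_n$ all converge weakly to $\hat x$, and $T_{s_n}^{F_2}Gl_n=Gl_n-b_n\rightharpoonup G\hat x$. Lemma 2.3 gives $\hat x\in EP(F_1)$ and $G\hat x\in EP(F_2)$. Demiclosedness gives $\hat x\in Fix(S_i)$ for every $i$. Finally,
$$(Q+V)z_n\ni\lambda_n^{-1}(t_n-z_n)+Vz_n-Vt_n\to0,$$
so $0\in(Q+V)\hat x$. □

The next lemma controls the targets of a chain without bounding the length of their path.

**Lemma 4.2.** *There are constants $K>0$ and $\tau_j^*>0$ $(j\ge0)$ such that every nonempty chain has the following properties.*

(i) *The records of a stage $j\ge1$ share one center $c_j$, and $\|v(R)-c_j\|\le2^{1-j}$ for every record $R$ of stage at least $j$.*

(ii) *Every record of stage $j$ has $\tau\ge\tau_j^*$, and each stage contains only finitely many records.*

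(iii) *If the initial record is taken at $p_0$, then every target satisfies $\|v(R)\|\le K(1+\|p_0\|)$.*

*Proof.* (i) A stage $j\ge1$ starts with rule (a) and continues with rule (c). Its center is therefore constant, and its values of $\tau$ decrease from $\delta_j\le1$.

Let $R'$ arise from $R$ by (c), and put
$$\Delta=\omega(\tau)-\omega(\tau'),\qquad X=\|v(R')-c\|^2-\|v(R)-c\|^2.$$
With $\vartheta=\sqrt{\tau'/\tau}\in(0,1)$, Lemma 3.1 gives $\Delta\ge(1-\vartheta)\omega(\tau)>0$. Also, $\tau^2-\tau'^2=(1-\vartheta^4)\tau^2\le4(1-\vartheta)\tau^2$. Hence
$$\frac{\tau^2-\tau'^2}{\Delta}\le\frac{4\tau^2}{\omega(\tau)}.\tag{4.2}$$

Recall that $w'=v(R)$ and $\|v(R')-w'\|=\tau'$. The vector estimated in (3.7) equals $v(R')-w'+\Delta(w'-c)$. Squaring (3.7), and using $(1-2\omega(\tau))^2\le1-2\omega(\tau)$, we get
$$\tau'^2+2\Delta\langle v(R')-w',w'-c\rangle\le(1-2\omega(\tau))\tau^2.$$
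Since $X=2\langle v(R')-w',w'-c\rangle+\tau'^2$ and $\Delta\,\tau'^2\le\omega(\tau)\tau^2$, it follows that
$$\Delta\cdot X+\omega(\tau)\tau^2\le\tau^2-\tau'^2.\tag{4.3}$$

Suppose that $X>0$. Then (4.3) gives both $X\le(\tau^2-\tau'^2)/\Delta$ and $\tau^2\le(\tau^2-\tau'^2)/\omega(\tau)$. Together with (4.2), these yield
$$X\le\frac{4\tau^2}{\omega(\tau)}\le\frac{4(\tau^2-\tau'^2)}{\omega(\tau)^2}\le J(\tau)-J(\tau').$$
The bound $X\le J(\tau)-J(\tau')$ is trivial when $X\le0$. Thus $\|v(R)-c_j\|^2+J(\tau)$ does not increase during stage $j$. For the first record of the stage, this quantity is at most $\delta_j^2+J(\delta_j)$. By (3.3),
$$\|v(R)-c_j\|\le2^{-j}\quad\text{for all records of stage }j.\tag{4.4}$$
The next center $c_{j+1}$, if present, is the target of a record of stage $j$. Summing (4.4) over the stages proves (i).

(ii) In stage $0$, we have $\tau\ge\delta_1$ and $v(R)=y$. Hence (3.2) shows that rule (b) gives
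$$\tau'\le(1-3\omega(\delta_1))\tau.\tag{4.5}$$
So stage $0$ is finite, and we take $\tau_0^*=\delta_1$.

The first record of a stage $j\ge1$ has $\tau=\delta_j$. For each later record of that stage, (3.4) and (4.4) give
$$\delta_{j+1}<\|y'-w'\|\le\tau'+\omega(\tau').$$
Since $\omega$ is continuous and $\omega(0)=0$, this provides a lower bound $\tau_j^*>0$ independent of the chain. By (4.4), $X\ge-1$, so (4.3) implies
$$\omega(\tau_j^*)(\tau_j^*)^2\le\big(\tau^2+\omega(\tau)\big)-\big(\tau'^2+\omega(\tau')\big).$$
The right side telescopes, and therefore stage $j$ is finite.

(iii) The parameter $\tau_0$ of the initial record is at most $d(\bar w,W(0))+\|p_0\|+1$. By (3.5) and (4.5), the targets of stage $0$ lie within $\tau_0/(3\omega(\delta_1))$ of $\bar w$. If there are further stages, then $c_1$ is one of these targets, and by (i) all later targets lie within distance $1$ of $c_1$. □

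**Lemma 4.3.** *The sequences $\{x_n\}$, $\{l_n\}$, $\{z_n\}$, and $\{a_k\}$ are bounded.*

*Proof.* Fix $q\in\Upsilon$. Since $\|I-\psi_nD\|^2\le1-2\bar\eta\psi_n+\psi_n^2\|D\|^2$, for large $n$ we have
$$\|I-\psi_nD\|+\psi_n\eta\rho\le1-\frac{\mu\psi_n}2,\qquad\varepsilon_n\le\psi_n.$$
Put $M_0=2(1+\|Dq-\eta f(q)\|)/\mu$. By Lemma 4.1(i), for large $k$ and $n$ in the $k$th block,
$$\|x_{n+1}-q\|\le\Big(1-\frac{\mu\psi_n}2\Big)\|x_n-q\|+\frac{\mu\psi_n}2\big(M_0+2\|a_k\|\big).$$
With $A_k=\max_{n\le N_k}\|x_n-q\|$, we deduce for large $k$ that
$$A_{k+1}\le\max\{A_k,\ M_0+2\|a_k\|\},\tag{4.6}$$
$$\|x_{N_{k+1}}-q\|\le e^{-\mu\Psi_k/2}A_k+M_0+2\|a_k\|.\tag{4.7}$$

Either $a_k=\bar w$, or $a_k$ is a target in a chain whose initial record was taken at $x_{N_{i+1}}$ for some $i<k$ with $a_i=\bar w$. In the second case, Lemma 4.2(iii) gives $\|a_k\|\le K(1+\|x_{N_{i+1}}\|)$. For all but finitely many $i$, estimate (4.7) applies to block $i$ and $2Ke^{-\mu\Psi_i/2}\le\frac12$. Since $A_i\le A_k$, there is a constant $M$ such that
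$$M_0+2\|a_k\|\le\tfrac12A_k+M\qquad\text{for all }k.$$
By (4.6), $A_{k+1}\le\max\{A_k,2M\}$ for large $k$. Thus $\{x_n\}$ and $\{a_k\}$ are bounded, and then so are $\{l_n\}$ and $\{z_n\}$. □

The operator $B=D-\eta f$ is Lipschitz continuous and $\mu$-strongly monotone. For $w\in H_1$, let $\Pi w$ be the unique point of $\Upsilon$ such that
$$\langle B(\Pi w)-\mu w,\ x-\Pi w\rangle\ge0\qquad\forall x\in\Upsilon.\tag{4.8}$$
The mapping $\Pi$ appears only in the analysis.

**Lemma 4.4.** *For each fixed $w\in H_1$, there is a nonnegative sequence $\zeta_n\to0$ such that, for large $k$ and $n$ in the $k$th block,*
$$\|x_{n+1}-\Pi w\|^2\le(1-\mu\psi_n)\|x_n-\Pi w\|^2+\mu\psi_n\big(\|a_k-w\|^2+\zeta_n\big).\tag{4.9}$$
*Consequently,*
$$\|x_{N_{k+1}}-\Pi w\|\le\|a_k-w\|+o(1)\qquad(k\to\infty).\tag{4.10}$$

*Proof.* Put $q=\Pi w$ and define $E_n$ as in Lemma 4.1. Write $x_{n+1}=z_n+\psi_n\xi_n$, where $\xi_n=\eta f(l_n)+\mu a_k-Dz_n$ is bounded. We decompose
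$$\xi_n=\eta(f(l_n)-f(q))-D(z_n-q)+\mu(a_k-w)+(\mu w-Bq).$$
Young's inequality gives
$$\begin{aligned}
2\langle\xi_n,z_n-q\rangle&\le\eta\rho\|l_n-q\|^2+(\eta\rho-2\bar\eta+\mu)\|z_n-q\|^2+\mu\|a_k-w\|^2+2\langle\mu w-Bq,z_n-q\rangle\\
&=-\mu\|l_n-q\|^2+\bar\eta E_n+\mu\|a_k-w\|^2+2\langle\mu w-Bq,z_n-q\rangle.
\end{aligned}$$
By $(C_2)$ and boundedness, $\|l_n-q\|^2=\|x_n-q\|^2+o(\psi_n)$. Hence
$$\|x_{n+1}-q\|^2\le(1-\mu\psi_n)\|x_n-q\|^2+\mu\psi_n\|a_k-w\|^2+\psi_n\Theta_n+o(\psi_n),$$
where
$$\Theta_n=2\langle\mu w-Bq,z_n-q\rangle-(1-\bar\eta\psi_n)\frac{E_n}{\psi_n}.$$

It remains to show that $\limsup\Theta_n\le0$. If not, there is a subsequence along which $\Theta_n$ exceeds a positive constant and $z_n\rightharpoonup\hat x$. Along it $E_n=O(\psi_n)$, so $\hat x\in\Upsilon$ by Lemma 4.1(ii). Then (4.8) gives $\limsup\Theta_n\le2\langle\mu w-Bq,\hat x-q\rangle\le0$ along this subsequence, a contradiction. This proves (4.9).

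Iterating (4.9) over one block, we obtain
$$\|x_{N_{k+1}}-q\|^2\le e^{-\mu\Psi_k}\|x_{N_k}-q\|^2+\|a_k-w\|^2+\sup_{n\ge N_k}\zeta_n,$$
and (4.10) follows from $(C_4)$. □

**Lemma 4.5.** *The number $L_k$ of records in the chain at the start of block $k$ tends to infinity.*

*Proof.* Suppose that $L=\liminf L_k<\infty$. From some block onward, $L_k\ge L$ and the first $L$ records no longer change. All subsequent blocks with $L_k=L$ therefore use one and the same anchor $w$.

Since $L_{k+1}=L_k\pm1$ and $L_k=L$ infinitely often, a record in position $L+1$ is created and deleted infinitely often. Denote these records by
$$R_i=(w,p_i,y_i,j_i,c^{(i)},\tau_i),\qquad i=1,2,\dots.$$
We have $j_i\le L$, so $\inf_i\tau_i>0$ by Lemma 4.2(ii).

The point $p_i$ is the output of a block with anchor $w$. Thus $p_i\to\Pi w$ by (4.10). The record $R_i$ is deleted after a later block with anchor $v(R_i)$; let $p_i'$ be the output of that block. By (4.10), applied with the same $w$, and by (3.5),
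$$\|p_i'-\Pi w\|\le\|v(R_i)-w\|+o(1)\le\tau_i+o(1).$$
Hence $\|p_i'-p_i\|\le\tau_i+o(1)$. But deletion requires $\|p_i'-p_i\|>\tau_i+\omega(\tau_i)\tau_i$, and $\inf_i\omega(\tau_i)\tau_i>0$. This is a contradiction. □

**Theorem 4.1.** *Suppose that Conditions B and C hold, and let $\{x_n\}$ and $\{a_k\}$ be generated by Algorithm 3.1. Then $x_n\to x^*$ and $a_k\to w^*$, where*
$$x^*\in\Upsilon,\qquad w^*\in Wx^*,\qquad x^*=P_\Upsilon\big(x^*-Dx^*+\eta f(x^*)+\mu w^*\big).$$
*In particular, problem (1.2) has a solution.*

*Proof.* By Lemma 4.5, the record in each position eventually stops changing. These final records form an infinite chain, which passes through every stage by Lemma 4.2(ii). For $j\ge1$, let
$$R^{(j)}=(c_j,p_j,y_j,j,c_j,\delta_j)$$
be its first record of stage $j$. Rule (a) gives $\|y_j-c_j\|\le\delta_j\le2^{-j}$.

Once $R^{(j)}$ has been inserted permanently, every anchor is the target of a record of stage at least $j$ in a chain containing $R^{(j)}$. By Lemma 4.2(i),
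$$\|a_k-c_j\|\le2^{1-j}\qquad\text{for all large }k.$$
Thus $\{a_k\}$ is a Cauchy sequence. If $w^*$ is its limit, then also $c_j\to w^*$ and $y_j\to w^*$.

Apply (4.9) with $w=w^*$. Lemma 2.1 shows that $x_n\to x^*:=\Pi w^*$. The points $p_j$ form a subsequence of $\{x_n\}$, so $p_j\to x^*$. Since $y_j\in Wp_j$, inequality (1.3) gives
$$d(w^*,Wx^*)\le\|w^*-y_j\|+\|p_j-x^*\|\to0.$$
The set $Wx^*$ is closed, so $w^*\in Wx^*$. Finally, (4.8) with $w=w^*$ is equivalent to the stated projection formula. □

**Corollary 4.1.** *Under $(B_1)$–$(B_6)$ and $(C_1)$–$(C_3)$, the sequence (1.1), with $\nu_n$ and $\gamma_n$ as in Step 2, converges strongly to the unique fixed point of $P_\Upsilon(I-D+\eta f)$.*

*Proof.* Take $Wx=\{0\}$ for all $x$ and $\bar w=0$. By induction, every record has $w=y=c=0$. Hence $a_k=0$, and Step 2 is (1.1). □

The next consequence makes the contraction of [6] multivalued, with no change in the restriction on $\eta$.

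**Corollary 4.2.** *Assume $(B_1)$–$(B_3)$, $(B_5)$, $(B_6)$, and Condition C, and let $D$ be as in $(B_4)$. Let $\tilde f:H_1\to2^{H_1}$ have nonempty closed values and satisfy $d_H(\tilde fx,\tilde fy)\le\tilde\rho\|x-y\|$, where $\eta>0$ and $\eta\tilde\rho<\bar\eta$. Then Algorithm 3.1, with $f=0$, $\mu=\bar\eta$, and $W=(\eta/\bar\eta)\tilde f$, converges strongly to a point $x^*\in P_\Upsilon(I-D+\eta\tilde f)x^*$.*

*Proof.* Apply Theorem 4.1 with $\rho=0$ and the constant gauge $\alpha=\min\{\frac12,1-\eta\tilde\rho/\bar\eta\}$. □

We now prove that (1.5) cannot be weakened.

**Theorem 4.2.** *For a gauge $\alpha$, the following statements are equivalent.*

(i) *Condition (1.5) holds.*

(ii) *Problem (1.2) has a solution for all data satisfying $(B_1)$–$(B_6)$ and every $\alpha$-contraction $W$ of $H_1$.*

(iii) *Every $\alpha$-contraction of a real Hilbert space has a fixed point.*

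(iv) *Every $\alpha$-contraction of the Euclidean plane has a fixed point.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). To deduce (iii), take $C_1=C_2=H_1=H_2$, $G=D=I$, $S_1x=\{x\}$, and $\mu=1$, with $F_1,F_2,Q,V,f$ all zero. Then $\Upsilon=H_1$, and (1.2) says that $x^*=w^*\in Wx^*$. Clearly (iii) implies (iv).

Suppose that (i) fails. We construct an $\alpha$-contraction of $\mathbb R^2$ without fixed points; the notation below is local to this proof.

*Construction.* Necessarily $\alpha(0+)=0$. Choose $b_0\in(0,\frac18]$ with $\alpha(8b_0)\le\frac14$, and put
$$b_j=4^{-j}b_0,\qquad\alpha_j=\alpha(8b_j)\le\tfrac14,\qquad h_j=b_j/\alpha_j.$$
Since $\int_{8b_{j+1}}^{8b_j}\tau\,\alpha(\tau)^{-2}d\tau\le512h_{j+1}^2$, we have $\sum h_j^2=\infty$. Set $U_0=0$ and $U_{j+1}=U_j+h_j^2$, so that the intervals $[U_j,U_{j+1})$ cover $[0,\infty)$.

For $\vartheta\in[0,1]$ and $u\in[U_j,U_{j+1})$, define
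$$\varrho(\vartheta,u)=b_j\Big(3-\frac{u-U_j}{h_j^2}+\min\Big\{\frac{\vartheta}{\alpha_j},1\Big\}\Big)\in(2b_j,4b_j].$$
This function is concave and nondecreasing in $\vartheta$. On the later intervals it is at most $4b_{j+1}=b_j$. Therefore
$$\varrho(\vartheta,u)-\varrho(\vartheta,u')\ge b_j\min\Big\{\frac{u'-u}{h_j^2},1\Big\}\qquad(u\in[U_j,U_{j+1}),\ u'\ge u).\tag{4.11}$$
In particular, $\varrho(\vartheta,\cdot)$ is nonincreasing. It is also right-continuous, and hence lower semicontinuous. Define
$$Wx=\big\{y\in\mathbb R^2:\ \|y-(1-\vartheta)x\|\ge\varrho(\vartheta,\|y\|^2)\ \ \forall\vartheta\in[0,1]\big\}.$$
The set $Wx$ is closed, and it contains every $y$ with $\|y\|\ge\|x\|+4b_0$. Taking $\vartheta=0$ shows that $x\notin Wx$.

*An escape direction.* Let $y\in Wx$, $\tau=\|x-x'\|>0$, and $u=\|y\|^2\in[U_j,U_{j+1})$. By symmetry, (1.3) will follow once we find $y'\in Wx'$ with $\|y'-y\|\le(1-\alpha(\tau))\tau$. We may assume that $y\notin Wx'$. Then
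$$p:=\max_{0\le\vartheta\le1}\big\{\varrho(\vartheta,u)-\|y-(1-\vartheta)x'\|\big\}>0.$$
Let the maximum be attained at $\vartheta^*$. Since $y\in Wx$,
$$p\le(1-\vartheta^*)\tau,\qquad p\le\varrho(1,u)\le4b_j.\tag{4.12}$$

The function $(\mathbf n,\vartheta)\mapsto\langle\mathbf n,y-(1-\vartheta)x'\rangle-\varrho(\vartheta,u)$ is continuous, affine in $\mathbf n$, and convex in $\vartheta$. The minimax theorem [26], applied on the product of the closed unit disc and $[0,1]$, gives $\mathbf n$ with $\|\mathbf n\|\le1$ and
$$\langle\mathbf n,y-(1-\vartheta)x'\rangle-\varrho(\vartheta,u)\ge-p\qquad\forall\vartheta\in[0,1].\tag{4.13}$$
Choose a unit vector $\mathbf m\perp x'$ with $\langle\mathbf m,y\rangle\ge0$. Adding a nonnegative multiple of $\mathbf m$ to $\mathbf n$ preserves (4.13), so we may assume that $\|\mathbf n\|=1$.

By the definition of $p$ and the Cauchy–Schwarz inequality, (4.13) is an equality at $\vartheta^*$, and
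$$\langle\mathbf n,y-(1-\vartheta^*)x'\rangle=\|y-(1-\vartheta^*)x'\|\ge0.\tag{4.14}$$
At $\vartheta=1$, (4.13) and (4.12) give $\langle\mathbf n,y\rangle\ge0$. Consequently, $y'=y+p\mathbf n$ satisfies $\|y'\|\ge\|y\|$ and, for every $\vartheta$,
$$\|y'-(1-\vartheta)x'\|\ge\langle\mathbf n,y'-(1-\vartheta)x'\rangle\ge\varrho(\vartheta,u)\ge\varrho(\vartheta,\|y'\|^2).$$
Thus
$$d(y,Wx')\le p\le4b_0\le\tfrac12.\tag{4.15}$$

*The contraction estimate.* We distinguish three cases.

If $\tau\ge8b_j$, then $p\le\tau/2\le(1-\alpha(\tau))\tau$, and the point $y+p\mathbf n$ suffices.

If $\tau<8b_j$ and $\vartheta^*\ge\alpha_j$, then $p\le(1-\alpha_j)\tau\le(1-\alpha(\tau))\tau$, and the same point suffices.

Finally, let $\tau<8b_j$ and $\vartheta^*<\alpha_j$. The left side of (4.13) attains its minimum at $\vartheta^*$, and its right derivative there is $\langle\mathbf n,x'\rangle-h_j$. Hence $\langle\mathbf n,x'\rangle\ge h_j$, and (4.14) gives $\langle\mathbf n,y\rangle\ge\frac34h_j$. Put $y'=y+(1-\alpha_j)p\,\mathbf n$. Then
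$$\|y'\|^2-u\ge2\cdot\tfrac34p\cdot\tfrac34h_j\ge ph_j.$$
By (4.11) and (4.12),
$$\varrho(\vartheta,u)-\varrho(\vartheta,\|y'\|^2)\ge\min\{\alpha_jp,b_j\}=\alpha_jp.$$
Combining this with (4.13), we find for every $\vartheta$ that
$$\|y'-(1-\vartheta)x'\|\ge\varrho(\vartheta,u)-\alpha_jp\ge\varrho(\vartheta,\|y'\|^2).$$
So $y'\in Wx'$ and $\|y'-y\|\le(1-\alpha_j)\tau\le(1-\alpha(\tau))\tau$.

Thus $W$ is an $\alpha$-contraction without fixed points, and (iv) fails. □

**Corollary 4.3.** *There are a complete metric space $X$ and a mapping $W:X\to CB(X)$ that satisfies (1.4) and has no fixed point.*

*Proof.* The gauge $\alpha(\tau)=\min\{\tau,\frac12\}$ violates (1.5). Let $W$ be the mapping constructed above, and equip $X=\mathbb R^2$ with the complete metric $\hat d(x,y)=\min\{\|x-y\|,1\}$. All values of $W$ are closed and bounded in $X$.

By (4.15), the Hausdorff distance between two values is at most $\frac12$, so it is the same in both metrics. Condition (1.4) with $k=1-\alpha$ follows from (1.3) when $\|x-y\|\le1$, and from $k(1)=\frac12$ when $\|x-y\|>1$. □

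**Remark 4.1.** (i) After Lemma 4.1, the proof of Theorem 4.1 uses the passage from $l_n$ to $z_n$ only through the conclusions of that lemma. Any other step with those properties can be substituted.

(ii) Every single-valued $\alpha$-contraction has a fixed point, whatever the gauge [13]. The threshold (1.5) is therefore specific to multivalued mappings.

(iii) The counterexample in Theorem 4.2 has unbounded values in the Euclidean norm. We do not claim that (1.5) is necessary for mappings with norm-bounded values.

## 5. EXAMPLES

**Example 5.1.** If $\int_0^1\alpha^{-1}<\infty$, then $\tau/\alpha(\tau)\le\int_0^\tau\alpha^{-1}$ is bounded on $(0,1]$, so (1.5) holds. The converse is false. Consider a gauge with $\alpha(\tau)=\tau\log^a(1/\tau)$ near zero. The integral $\int_0^1\alpha^{-1}$ is finite exactly when $a>1$, whereas (1.5) holds exactly when $a>\frac12$. Theorem 4.1 thus applies for all $a>\frac12$, and for $a\le\frac12$ a solution may fail to exist.

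**Example 5.2.** On $H_1=\mathbb C$, let $W(re^{i\varphi})=\{\pm\frac12re^{i\varphi/2}\}$. Choosing arguments that differ by at most $\pi$, we see that $d_H(Wx,Wy)\le\frac12|x-y|$. A continuous selection of $W$ would give a continuous square root on the unit circle, which does not exist. Hence Corollary 4.2 cannot be obtained by applying a single-valued theorem to a selection of $W$.

**Example 5.3.** We show that the nearest point rule can fail, even for compact values and an arbitrarily small Lipschitz constant $\tilde\rho\in(0,1)$.

Let $H_1=\ell_2\times\mathbb R$, let $\{\mathbf e_n\}$ be the canonical basis of $\ell_2$, and put $\psi_n=1/(8n)$. Starting from $\xi_1=\mathbf e_1$, define
$$U\xi_n=(1-2\psi_n)\xi_n+2\sqrt{\psi_n(1-\psi_n)}\,\|\xi_n\|\mathbf e_{n+1},\qquad\xi_{n+1}=\tfrac12(1-\psi_n)(\xi_n+U\xi_n).$$
Set $U\xi=0$ at all other points. Then $\|U\xi_n\|=\|\xi_n\|$ and $\|\xi_{n+1}\|=(1-\psi_n)^{3/2}\|\xi_n\|$, so $\|\xi_n\|$ has order $n^{-3/16}$.

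The mapping $S_1(\xi,\zeta)=\{(U\xi,\zeta)\}$ is $0$-demicontractive, with fixed point set $\{0\}\times\mathbb R$. Also, $I-S_1$ is demiclosed at zero, since $\xi-U\xi\to0$ along a sequence forces $\xi\to0$ along it. Take the remaining data as in the first paragraph of the proof of Theorem 4.2, with $\nu_n=0$ and $\beta_{n,0}=\beta_{n,1}=\frac12$.

Put $d_n=\frac12\sqrt{\psi_n}\|\xi_n\|$. This sequence decreases to zero, and $\sum d_n=\infty$. For $i>n$, the first $n+1$ coordinates of $\xi_i$ form a multiple of $\xi_{n+1}$, and the distance from $\xi_n$ to the line $\mathbb R\xi_{n+1}$ is $2d_n$. The open balls with centers $\xi_n$ and radii $d_n$ are therefore disjoint.

For any numbers $c_n\in[-2,2]$, define
$$W(\xi,\zeta)=\{0\}\times\big\{u\in[-3,3]:\ |u-c_n|\ge\tilde\rho(d_n-\|\xi-\xi_n\|)\ \ \forall n\big\}.$$
At each point at most one open interval is removed from $[-3,3]$, and its half-length is $\tilde\rho$ times the distance from $\xi$ to the complement of the corresponding ball. Hence $W$ is compact-valued and $\tilde\rho$-Lipschitz.

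Now let $a_0=0$, and at every iteration use as anchor the point $(0,a_n)\in Wx_n$ nearest to $(0,a_{n-1})$. From $x_1=(\xi_1,0)$ we obtain $x_n=(\xi_n,\zeta_n)$, where
$$\zeta_{n+1}=(1-\psi_n)\zeta_n+\psi_na_n.$$
While $|a_{n-1}|\le\frac32$, the choice $c_n=a_{n-1}\mp\tilde\rho d_n/2$ gives $a_n=a_{n-1}\pm\tilde\rho d_n/2$, and the choice $c_n=2$ gives $a_n=a_{n-1}$.

Since $\sum d_n=\sum\psi_n=\infty$, we can choose the $c_n$ recursively as follows. Move $a_n$ just above $1$ and hold it until $\zeta_n>\frac12$. Then move it just below $-1$ and hold it until $\zeta_n<-\frac12$, and repeat. The resulting sequence $\{x_n\}$ does not converge, even weakly. Algorithm 3.1 converges strongly for the same data.

## 6. CONCLUSION

We extended the main theorem of [6] to a closed-valued viscosity term. Under Conditions B and C, the proposed method converges strongly to a solution of (1.2). The integral condition (1.5) is necessary and sufficient for solvability over the whole class of closed-valued $\alpha$-contractions in Hilbert spaces, and the construction proving necessity also gives a counterexample to Reich's question. The method requires a known gauge and stores a chain that grows by at most one record per block. We have not proved a rate of convergence or carried out numerical experiments.
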